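# The Worst-Case Limits of Multi-Unit Inequalities for Concave Start-up Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far inequalities that couple several units can reduce the integrality gap of a Unit Commitment problem with $T$ periods and concave start-up costs. Our main result is a family of instances, with equal capacities and demands in $\{0,1\}$, on which every linear formulation with at most $2^{2^{c\sqrt{\log T}}}$ inequalities underestimates the optimum by a factor of at least $c\sqrt{\log T}$ for some fuel prices. The formulation may use additional variables and may depend on all data except these prices. For initially cold units of equal capacity without further operating constraints, the single-unit binary tree inequalities already attain this order. We also show that approximating the optimum within any constant is NP-hard, and that no polynomial algorithm achieves the factor $(\log T)^{1/2-\varepsilon}$ unless NP has quasi-polynomial algorithms. For exponential start-up costs, in contrast, we give a quasi-polynomial approximation scheme. It allows arbitrary capacities, and assumes initially cold units without minimal production, ramping limits, or minimal up- and downtimes.

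## 1 Introduction

The start-up costs of a single thermal unit are well understood. Brandenberg, Huber and Silbernagl (2015) describe the convex hull of their epigraph, for every concave start-up cost function, by the *binary tree inequalities* (BTIs). The temperature model of Silbernagl et al. (2016) treats the exponential case, and Knueven et al. (2020) survey later formulations. Once this hull is known, any further tightening of the start-up costs has to draw on other constraints. Accordingly, Brandenberg et al. close by proposing *multi-unit inequalities*, which use the demand to bound the start-up costs of the whole fleet.

Bendotti et al. (2018) derive multi-unit inequalities for units with minimal up- and downtimes, and Bendotti et al. (2019) prove that problem strongly NP-hard. This is evidence against a tractable exact description, but it says little about the achievable gap. Units of equal capacity also appear in work on data centers, where a piecewise linear concave start-up cost function describes a server with several sleep states. Albers (2019) gives a polynomial algorithm for one sleep state, and for several sleep states an approximation whose factor is the number of server types.

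We determine the worst-case value of multi-unit inequalities. Our main result (Theorem 7.1) concerns all linear formulations that do not depend on the fuel prices. On suitable instances, each of them either has more than $2^{2^{c\sqrt{\log T}}}$ inequalities, which exceeds every quasi-polynomial in $T$, or leaves a ratio of at least $c\sqrt{\log T}$ between the optimum and its bound. No complexity assumption is needed. Three further results complete the picture:

- Cuts that depend on the prices gain little if they have to be found efficiently. Approximation within any constant is NP-hard, and the factor $(\log T)^{1/2-\varepsilon}$ is out of reach unless NP has quasi-polynomial algorithms (Theorem 7.2). This also applies to the problem of Albers.
- The order $\sqrt{\log T}$ cannot be raised in the basic model of Section 2, since the BTIs attain it there (Theorem 8.1).
- The single-unit theory needs only concavity, but for a fleet the cooling law matters. With exponential start-up costs, the basic model has formulations of quasi-polynomial size with gap $1+\varepsilon$. It also has a quasi-polynomial approximation scheme, which extends to arbitrary capacities and convex quadratic production costs (Theorems 9.1 and 9.2).

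Lower bounds for all linear formulations go back to Yannakakis (1991). Approximate versions are known for constraint satisfaction (Chan et al., 2016; Kothari, Meka and Raghavendra, 2017) and vertex cover (Bazzi et al., 2019), and arXiv:2612.35578 gives recent exponential bounds for other polytopes. We use methods from this line of work and credit them where they occur. The difficulty specific to our setting is that a unit has no time-dependent data. It is available in every period, and its costs depend only on the distances between its online periods. We encode a covering problem in these distances.

## 2 Preliminaries

There are $T\ge2$ periods $0,\dots,T-1$ of unit length and a set $\mathcal I$ of $N$ units. Unit $i$ has a no-load cost $B_i\ge0$ and a bounded, non-decreasing, concave start-up cost function $\mathrm{CU}_i$ with $\mathrm{CU}_i(0)=0$. All units are initially cold, so the first start-up costs $\mathrm{CU}_i(\infty):=\sup \mathrm{CU}_i$. Being online exactly in $S=\{t_1<\dots<t_a\}$ costs

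$$c_i(S):=B_i|S|+\mathrm{CU}_i(\infty)+\sum_{j=2}^{a}\mathrm{CU}_i(t_j-t_{j-1}-1),\qquad c_i(\emptyset):=0 .$$

In the *basic model*, all capacities are 1 and the demands $d^t\le N$ are non-negative integers. A schedule $(S_i)_{i\in\mathcal I}$ is *feasible* if each period $t$ lies in at least $d^t$ of the sets $S_i$. For *fuel prices* $\pi\in\mathbb R^{\mathcal I}_{>0}$, let $\mathrm{OPT}(\pi)$ be the minimum of $\sum_i\pi_ic_i(S_i)$ over all feasible schedules. This is the model of Brandenberg et al. with zero minimal production, zero variable production costs and non-binding ramping limits. We assume $B_i+\mathrm{CU}_i(\infty)>0$, as a free unit can be left online and subtracted from the demand. All logarithms are binary unless written $\ln$.

**Definition 2.1.** A *linear formulation* of an instance consists of a polyhedron $Q$ of any dimension and affine functions $\gamma_i$, $i\in\mathcal I$, such that every feasible schedule has a point $p\in Q$ with $\gamma_i(p)\le c_i(S_i)$ for all $i$. Its *size* is the number of inequalities describing $Q$; equations are not counted. Its *gap* is the least $g$ such that

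$$\mathrm{LP}(\pi):=\inf_{p\in Q}\sum_i\pi_i\gamma_i(p)\ \ge\ \mathrm{OPT}(\pi)/g\qquad\text{for all }\pi .$$

The formulation may be tailored to the demand and to all $B_i$ and $\mathrm{CU}_i$, with unlimited computing time. Some restriction on the use of $\pi$ is necessary, since otherwise the single inequality "objective $\ge\mathrm{OPT}(\pi)$" would close the gap.

The *BTI formulation* has variables $v_i^t\in[0,1]$ and $\mathrm{cu}_i$, the constraints $\sum_iv_i^t\ge d^t$, and $\gamma_i=B_i\sum_tv_i^t+\mathrm{cu}_i$. It requires each $(v_i,\mathrm{cu}_i)$ to lie in the convex hull of the epigraph of the summed start-up costs. This hull is a projection of a shortest path model whose arcs join consecutive online periods, so the formulation can be written with size $O(NT^2)$. Adding valid multi-unit inequalities or variables to it gives another formulation in the sense of Definition 2.1.

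The main result rests on three observations:

1. A concave start-up cost function counts, on each time scale, the blocks of periods in which the unit is used. The weights of the scales can be chosen freely.
2. A demand pattern can be made expensive on any prescribed subset of $r$ scales. With $\log T=O(r^2)$, this encodes set systems of size $2^{O(r)}$ in which membership is decided by $r$ features.
3. Some of these set systems have gap $\Omega(r)$ in every formulation of less than doubly exponential size.

Sections 3 and 4 treat the first two observations, and Sections 5 and 6 prepare the third. Section 7 derives the lower bounds. Sections 8 and 9 contain the upper bounds.

## 3 Windows and Blocks

A *window* of length $\ell$ is a set of $\ell$ consecutive integers. It is a *block* if its first element is divisible by $\ell$. For a finite set $S$, let $\mathrm{bl}_\ell(S)$ be the number of blocks of length $\ell$ that meet $S$. Let $\mathrm{win}_\ell(S)$ be the number of windows of length $\ell$ that meet $S$, divided by $\ell$. For $S\neq\emptyset$,

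$$\mathrm{win}_\ell(S)=1+\sum_{j=2}^a\frac{\min\{t_j-t_{j-1},\ell\}}{\ell}.\tag{1}$$

The following lemma passes from start-up costs to windows, and from windows to blocks. The second step is familiar from the parking permit problem (Meyerson, 2005).

**Lemma 3.1.**

(a) For finitely many weights $w_\ell\ge0$, there is a unit with piecewise linear $\mathrm{CU}$ and $c(S)=\sum_\ell w_\ell\,\mathrm{win}_\ell(S)$.

(b) For every unit there are $w_1,\dots,w_T,w_\infty\ge0$ such that
$$\bar c(S):=w_\infty\mathbf 1[S\ne\emptyset]+\sum_{\ell\le T}w_\ell\,\mathrm{win}_\ell(S)$$
satisfies $\bar c\le c$, and every $S$ has a superset $S'$ with $c(S')=\bar c(S)$.

(c) $\tfrac12\mathrm{bl}_\ell(S)\le \mathrm{win}_\ell(S)\le2\,\mathrm{bl}_\ell(S)$.

*Proof.* (a) Put $G(\Delta):=\sum_\ell w_\ell\min\{\Delta,\ell\}/\ell$, $B:=G(1)$ and $\mathrm{CU}(L):=G(L+1)-G(1)$. For $S\neq\emptyset$ we get $c(S)=G(\infty)+\sum_jG(t_j-t_{j-1})$, and (1) applies.

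(b) Obtain $S'$ from $S$ by staying online through each gap of length $L$ with $BL<\mathrm{CU}(L)$. For $S\neq\emptyset$,
$$c(S')=B+\mathrm{CU}(\infty)+\sum_jG(t_j-t_{j-1})\le c(S),$$
where $G(0):=0$ and $G(\Delta):=B+\min\{\mathrm{CU}(\Delta-1),B(\Delta-1)\}$ for $\Delta\ge1$. The increments of $G$ are non-negative and non-increasing. Hence $G(\Delta)=\sum_{\ell\le T}w_\ell\min\{\Delta,\ell\}/\ell$ on $\{0,\dots,T\}$ for some $w_\ell\ge0$. Put $w_\infty:=B+\mathrm{CU}(\infty)-G(T)\ge0$ and use (1).

(c) Fewer than $2\ell$ windows meet a given block. Conversely, at least half of the blocks meeting $S$ have indices of the same parity. Choose one point of $S$ in each of them. Each chosen point lies in $\ell$ windows, and no window contains two chosen points. ∎

## 4 Encoding Set Cover

Consider sets $K_i\subseteq\mathcal E$, $i\in\mathcal I$, whose union is $\mathcal E$, and let $\mathrm{SC}(\pi)$ be the minimal price of a cover. Each set will become a unit and each element a demand pattern. The length of the time range depends on how concisely membership can be described.

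**Definition 4.1.** The set system has *$r$ features with margin $\kappa>0$* if there are sets $E_e,\Phi_i\subseteq\{1,\dots,r\}$ such that $E_e\cap\Phi_i=\emptyset$ whenever $e\in K_i$, and $|E_e\cap\Phi_i|\ge\kappa$ otherwise.

We reserve two digits of the period index for each feature. A pattern uses exactly one of the two, and blocks of a suitable length detect which.

**Lemma 4.2.** Let a set system have $r$ features with margin $\kappa$, and let $|K_i|\le D$ for all $i$. Let $\Lambda\ge1$ and $\alpha:=rD$, and let $R\ge\max\{2,\alpha\Lambda/\kappa\}$ be an integer. In time polynomial in $N$ and $T:=|\mathcal E|R^{2r+1}$, one can construct an instance of the basic model with $T$ periods, piecewise linear start-up cost functions and $d^t\in\{0,1\}$, such that:

(a) For each cover $\mathcal A\subseteq\mathcal I$, some schedule meets the demand exactly and has $c_i(S_i)\le4\alpha\mathbf 1[i\in\mathcal A]$ for all $i$.

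(b) $\mathrm{OPT}(\pi)\ge\frac\alpha2\,\mathrm{SC}(\pi)$ for all $\pi\in[1,\Lambda]^{\mathcal I}$.

*Proof.* Identify $\mathcal E$ with $\{0,\dots,|\mathcal E|-1\}$. The demand is 1 on the disjoint patterns

$$P_e:=\Big\{eR^{2r+1}+\sum_{j\in E_e}a_jR^{2j}+\sum_{j\notin E_e}a_jR^{2j-1}\ :\ a_1,\dots,a_r\in\{0,\dots,R-1\}\Big\}$$

and 0 elsewhere. Define

$$W_i(S):=\alpha\,\mathrm{bl}_T(S)+\sum_{j\in\Phi_i}R^{j-r}\,\mathrm{bl}_{R^{2j}}(S).$$

Let unit $i$ be the unit that Lemma 3.1(a) provides for the same weights. Then $W_i/2\le c_i\le2W_i$.

A block of length $R^{2j}$ is determined by the base-$R$ digits in positions $2j$ and higher. Therefore

$$R^{j-r}\,\mathrm{bl}_{R^{2j}}(P_e)=\begin{cases}R&\text{if }j\in E_e,\\1&\text{else.}\end{cases}\tag{2}$$

All blocks counted in (2) contain equally many points of $P_e$, and none of them meets another pattern.

(a) Assign each element to a set of the cover that contains it, and let that unit serve the whole pattern. A unit serves at most $D$ patterns, and by (2) each contributes at most $r$ to the sum in $W_i$. Thus $W_i(S_i)\le\alpha+rD=2\alpha$.

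(b) Take a feasible schedule, let $\mathcal A:=\{i:S_i\ne\emptyset\}$, and let $u$ be the number of elements not covered by $\mathcal A$. For such an element $e$, put $\varphi_i:=|S_i\cap P_e|/|P_e|$, so that $\sum_{i\in\mathcal A}\varphi_i\ge1$. The set $S_i$ meets at least a fraction $\varphi_i$ of the blocks counted in (2). Since $|E_e\cap\Phi_i|\ge\kappa$, these blocks contribute at least $\kappa\varphi_iR$ to $W_i(S_i)$. Hence

$$\sum_i\pi_iW_i(S_i)\ \ge\ \alpha\sum_{i\in\mathcal A}\pi_i+\kappa Ru\ \ge\ \alpha\Big(\sum_{i\in\mathcal A}\pi_i+\Lambda u\Big)\ \ge\ \alpha\,\mathrm{SC}(\pi).$$

The last step adds one set for each uncovered element. ∎

These functions $c_i$ are monotone in $S$. So the optimum does not change if we append periods without demand, or if the demand has to be met with equality.

## 5 A Locally Satisfiable Formula

We now need a set system with few features on which all small formulations fail. We start from a formula that is far from satisfiable, although this cannot be seen from few variables.

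Let $q\ge4$ be a power of two, and let $\Sigma$ be the group $\mathbb F_2^{\log q}$. Put
$$n:=2^{36q},\qquad \nu:=3n,\qquad m:=2^{5q}n,\qquad k:=4^q .$$
The set $U$ of variables consists of three disjoint parts $U_1,U_2,U_3$ of size $n$. A *clause* consists of variables $u_j\in U_j$ and sets $Z_j\subset\Sigma$ of size $q/2$, for $j=1,2,3$. An assignment $z\in\Sigma^U$ *violates* the clause if $z_{u_j}\notin Z_j$ for all $j$. Lists $L_u\subseteq\Sigma$, $u\in U$, *hit* the clause if $L_{u_j}\cap Z_j\ne\emptyset$ for some $j$. For a set $\mathcal C$ of clauses, $\partial\mathcal C$ denotes the variables that occur in exactly one of them.

**Lemma 5.1.** There is a formula with $m$ clauses such that

(a) lists that hit all clauses have total size greater than $\nu q/12$, and

(b) $|\partial\mathcal C|\ge|\mathcal C|/2$ for every set $\mathcal C$ of at most $8k$ clauses.

*Proof.* Draw the clauses independently and uniformly.

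Fix lists of total size at most $\nu q/12=nq/4$. In each part, at least half of the variables have $|L_u|\le q/2$, and a random $Z_j$ avoids such a list with probability at least $2^{-q}$. So a clause is missed with probability at least $2^{-3q-3}$. By a union bound over the lists, (a) fails with probability at most $2^{3nq}\exp(-2^{2q-3}n)<1/2$.

Next, reveal the $3s$ variables of $s\le8k\le2^{4q}$ given clauses one at a time. Each repeats an earlier variable with conditional probability at most $s/n$. With at most $5s/4$ repetitions, at least $3s-2\cdot5s/4=s/2$ variables occur exactly once. Thus (b) fails with probability at most

$$\sum_{s=1}^{8k}\Big(\frac{em}{s}\Big)^s2^{3s}\Big(\frac sn\Big)^{5s/4}=\sum_{s=1}^{8k}\Big(8e\,2^{5q}(s/n)^{1/4}\Big)^s\le\sum_{s\ge1}\big(8e\,2^{-3q}\big)^s<\frac12 .\qquad∎$$

Fix such a formula, and let $\mathrm{viol}(z)$ be the number of clauses that $z$ violates. Call a function on $\Sigma^U$ *local* if it depends on at most $2k$ variables. The next lemma is the standard construction from pairwise independence (Benabbas et al., 2012; Kothari, Mori, O'Donnell and Witmer, 2017).

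**Lemma 5.2.** There is a linear functional $\tilde{\mathbb E}$ on the functions $\Sigma^U\to\mathbb R$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\,\mathrm{viol}=0$, and $\tilde{\mathbb E}h\ge0$ for all local $h\ge0$.

*Proof.* For a clause $C$, let $\psi_j$ be $-1$ on $Z_j$ and $1$ elsewhere, and put $\xi_C(z):=-\prod_j\psi_j(z_{u_j})$. Then $1+\xi_C\ge0$, with equality whenever $C$ is violated. With $z$ uniform, define
$$\tilde{\mathbb E}h:=\sum_{|\mathcal C|\le8k}\mathbb E\Big[h\prod_{C\in\mathcal C}\xi_C\Big].$$

Let $h$ depend only on $J$, where $|J|\le2k$. Each $\psi_j$ has mean zero, so the term of $\mathcal C$ vanishes unless $\partial\mathcal C\subseteq J$. By Lemma 5.1(b), a set with $|\mathcal C|\le8k$ and $\partial\mathcal C\subseteq J$ has at most $4k$ clauses. Since $\partial(\mathcal C\cup\mathcal C')\subseteq\partial\mathcal C\cup\partial\mathcal C'$, these sets are closed under unions. Let $\mathcal C_J$ be the largest. Then
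$$\tilde{\mathbb E}h=\mathbb E\Big[h\prod_{C\in\mathcal C_J}(1+\xi_C)\Big].$$
This proves non-negativity, and $\tilde{\mathbb E}1=1$ follows from $\mathcal C_\emptyset=\emptyset$. If $J$ consists of the variables of $C$, then $C\in\mathcal C_J$. Hence the indicator of violating $C$ is mapped to 0. ∎

## 6 Lifting the Formula

The *non-negative rank* $\mathrm{rk}_+$ of a non-negative function of $(x,y)$ is the least number of products $a(x)b(y)$ with $a,b\ge0$ that sum to it. To turn Lemma 5.2 into a bound on this rank, we give each variable many copies and let $y$ select one of them. Put
$$\omega:=\nu q,\qquad M:=\omega^{12},\qquad [M]:=\{1,\dots,M\}.$$
For $x\in\Sigma^{U\times[M]}$ and $y\in[M]^U$, define $z(x,y)_u:=x_{u,y_u}$.

The following lemma is a variant of the lifting theorem of Kothari, Meka and Raghavendra (2017). Its proof uses the partition technique of Göös et al. (2016, 2020) and Garg et al. (2020). We give it in full because our alphabet grows with the instance.

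**Lemma 6.1.** $\mathrm{rk}_+\big(\mathrm{viol}(z(x,y))-\nu\big)\ge2^k\nu/m$, provided this function is non-negative.

*Proof.* The characters $\chi$ of $\Sigma^U$ take the values $\pm1$. Let $|\chi|$ be the number of variables on which $\chi$ depends. At most $\omega^j$ characters have $|\chi|\le j$. For $|\chi|\le2k$ we have $|\tilde{\mathbb E}\chi|\le1$, because $1\pm\chi$ is local and non-negative. With $x,y$ uniform, define

$$\mathcal L(\Psi):=\sum_{|\chi|\le2k}\tilde{\mathbb E}\chi\cdot\mathbb E_{x,y}\big[\Psi(x,y)\,\chi(z(x,y))\big].$$

As $z(x,y)$ is uniform, $\mathcal L(\mathrm{viol}(z(x,y))-\nu)=\tilde{\mathbb E}(\mathrm{viol}-\nu)=-\nu$. We claim that

$$\mathcal L(\mathbf 1_{X\times Y})\ge-2^{-k}\qquad\text{for all sets }X,Y.\tag{3}$$

This suffices. In a non-negative decomposition, each product $a(x)b(y)$ is at most $m$. Passing to level sets, it is an average of functions $\mathbf 1_{X\times Y}$ multiplied by a factor of at most $m$. So it contributes at least $-m2^{-k}$ to the total $-\nu$.

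To prove (3), we partition $X\times Y$. Let $\mu$ denote uniform measure, and start with $Y_0:=Y$. While $\mu(Y_0)>M^{-k/2}$, choose an inclusion-maximal $I\subseteq U$ for which some $a\in[M]^I$ satisfies $\Pr_{y\in Y_0}[y_I=a]\ge M^{-|I|/2}$. Then remove $Y':=\{y\in Y_0:y_I=a\}$ from $Y_0$. From
$$M^{-|I|}\ge\mu(Y')>M^{-k/2-|I|/2}$$
we get $|I|<k$. By maximality,

$$\Pr_{y\in Y'}[y_J=b]\le M^{-|J|/2}\qquad\text{for all }J\subseteq U\setminus I,\ b\in[M]^J.\tag{4}$$

For each $Y'$, split $X$ into parts $X'$ according to $\zeta:=(x_{u,a_u})_{u\in I}$. On the piece $X'\times Y'$ we then have $z_I=\zeta$.

Put $p:=\omega^2$, so that $2^p\ge\omega^{4k}$. Discard the final $X\times Y_0$ and all pieces with $\mu(X')<2^{-p}$. The discarded set has measure at most $M^{-k/2}+q^k2^{-p}$. Its contribution to $\mathcal L$ therefore has absolute value at most
$$\omega^{2k}\big(\omega^{-6k}+q^k\omega^{-4k}\big)\le2\omega^{-k}.$$

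Consider a remaining piece $X'\times Y'$, and a character $\chi=\prod_{u\in J}\chi_u$ that depends exactly on a set $J\subseteq U\setminus I$ of size $j\ge1$. The function
$$f(x):=\mathbb E_{y\in Y'}\,\chi(z(x,y))$$
is a multilinear polynomial of degree $j$ in the independent uniform signs $\chi_u(x_{u,a})$. Its coefficients are the probabilities in (4), so $\|f\|_2\le M^{-j/4}$. Bonami's (1970) inequality states that $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ for such polynomials. By Hölder's inequality, the mean $\beta(\chi)$ of $\chi(z(x,y))$ on the piece satisfies

$$|\beta(\chi)|\le\mu(X')^{-1/p}\|f\|_p\le2\,\omega^{j}\omega^{-3j}=2\omega^{-2j}.\tag{5}$$

Write each character in $\mathcal L(\mathbf 1_{X'\times Y'})/\mu(X'\times Y')$ as the product of a character of $\Sigma^I$ and a character $\chi$ of $\Sigma^{U\setminus I}$. If $|\chi|\le k$, all characters of $\Sigma^I$ occur with $\chi$. The terms with $|\chi|\le k$ thus sum to

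$$q^{|I|}\sum_{|\chi|\le k}\beta(\chi)\,\tilde{\mathbb E}\big[\mathbf 1_{z_I=\zeta}\,\chi\big].$$

Here $|\tilde{\mathbb E}[\mathbf 1_{z_I=\zeta}\chi]|\le\tilde{\mathbb E}\mathbf 1_{z_I=\zeta}$, because $\mathbf 1_{z_I=\zeta}(1\pm\chi)$ is local and non-negative. Moreover $\beta(1)=1$, and (5) gives $\sum_{\chi\ne1}|\beta(\chi)|\le2/(\omega-1)\le1$. So this sum is non-negative. The terms with $|\chi|>k$ have total absolute value at most $q^k\sum_{j>k}2\omega^{-j}\le\nu^{-k}$.

Summing over all pieces yields $\mathcal L(\mathbf 1_{X\times Y})\ge-\nu^{-k}-2\omega^{-k}\ge-2^{-k}$. ∎

## 7 Insufficiency of Multi-Unit Inequalities

We now combine the previous sections. The vector $x$ will describe a schedule, and $y$ will describe the fuel prices.

**Theorem 7.1.** There is a constant $c>0$ such that, for all sufficiently large $T$, the basic model has an instance with $T$ periods, at most $T$ units, piecewise linear concave start-up cost functions and $d^t\in\{0,1\}$, on which every linear formulation of size at most $2^{2^{c\sqrt{\log T}}}$ has gap at least $c\sqrt{\log T}$.

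*Proof.* We first define a set system. Its elements are the tuples $(C,a_1,a_2,a_3)$, where $C$ is a clause and $a_j\in[M]$. There are two kinds of sets:

- For $u\in U_j$, $a\in[M]$ and $\sigma\in\Sigma$, the *label* $(u,a,\sigma)$ contains the elements with $u_j=u$, $a_j=a$ and $\sigma\in Z_j$.
- Each element forms a *singleton*.

The number of elements and the number $N$ of sets are $2^{O(q)}$.

This system has $O(q)$ features with margin 1. Write the index of an element and its three pairs $(u_j,a_j)$ in binary, in four separate fields. The element receives the feature (position, bit) for each position, and the feature $(j,\sigma)$ for each $\sigma\notin Z_j$. For a label $(u,a,\sigma)$ with $u\in U_j$, the set $\Phi$ consists of $(j,\sigma)$ and the features that contradict $(u,a)$ in the field of the $j$-th pair. For a singleton, it consists of the features that contradict the index of its element.

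Apply Lemma 4.2 with $D:=|\mathcal E|$, $\Lambda:=N$ and $R:=\alpha\Lambda$. The resulting instance has $2^{O(q^2)}$ periods, and fewer units than periods.

For $y\in[M]^U$, call the labels $(u,y_u,\sigma)$ and the singletons of the elements $(C,y_{u_1},y_{u_2},y_{u_3})$ *expensive*. Let $\pi^y_i$ be $\Lambda$ for expensive sets and 1 for the other, *cheap* sets. The number $N_0\le N$ of cheap sets does not depend on $y$. The elements just named lie only in expensive sets, and in covering them a singleton can be replaced by a label. The chosen expensive labels then form lists that hit all clauses. Lemmas 5.1(a) and 4.2(b) give

$$\mathrm{OPT}(\pi^y)\ge\alpha\Lambda\nu q/24 .$$

Now let $(Q,\gamma)$ be a formulation of size $s$ with gap at most $q/288$. Then $\mathrm{LP}(\pi^y)\ge12\alpha\Lambda\nu$ for all $y$.

For $x\in\Sigma^{U\times[M]}$, take all labels $(u,a,x_{u,a})$ and the singletons of all elements they leave uncovered. Let $\theta(x)\in\{0,1\}^{\mathcal I}$ be the incidence vector of this cover. It contains exactly $\nu+\mathrm{viol}(z(x,y))$ sets that are expensive for $y$. By Lemma 4.2(a), there is a point $p_x\in Q$ with $\gamma_i(p_x)\le4\alpha\theta_i(x)$ for all $i$. We obtain the identity

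$$\begin{aligned}4\alpha\Lambda\big(\mathrm{viol}(z(x,y))-\nu\big)={}&\Big[\sum_i\pi^y_i\gamma_i(p_x)-\mathrm{LP}(\pi^y)\Big]+\sum_i\pi_i^y\big(4\alpha\theta_i(x)-\gamma_i(p_x)\big)\\&+4\alpha\sum_i\mathbf 1[i\text{ is cheap for }y]\,\big(1-\theta_i(x)\big)\\&+\Big[\mathrm{LP}(\pi^y)-8\alpha\Lambda\nu-4\alpha N_0\Big].\end{aligned}$$

By linear programming duality, the first bracket is a combination of the $s$ slacks at $p_x$, with non-negative multipliers that depend only on $y$. Each of the next two sums consists of $N$ non-negative products. The last bracket is non-negative and depends only on $y$. Lemma 6.1 therefore gives
$$s+2N+1\ge2^k\nu/m\ge2^{4^q-5q}.$$
Since $N=2^{O(q)}$, we have $s>2^{2^q}$ for large $q$.

Given $T$, choose the largest power of two $q$ for which the instance fits, and append periods without demand. Then $q=\Omega(\sqrt{\log T})$. ∎

The proof uses only schedules that meet the demand exactly. The theorem thus also holds with demand equations, and every extension of the basic model that contains it as a special case inherits the bound.

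A cutting plane algorithm sees the prices, and it may separate far more inequalities than it could list. To cover this case we use two hardness results.

- **Trevisan (2001).** For every constant $g$ there is a constant $D$ such that it is NP-hard to approximate the minimal size of a set cover within $g$, when all sets have at most $D$ elements.
- **Khot and Saket (2008).** For every $\varepsilon>0$, SAT has a gap reduction, running in quasi-polynomial time, to the following problem: given the truth table of a Boolean function of $b$ variables, approximate the minimal number of terms of an equivalent DNF within $b^{1-\varepsilon}$.

**Theorem 7.2.** Consider the basic model with piecewise linear concave start-up cost functions, $d^t\in\{0,1\}$ and all prices equal to 1.

(a) Approximating the optimal value within any constant factor is NP-hard.

(b) For every $\varepsilon>0$, no polynomial or quasi-polynomial algorithm approximates it within $(\log T)^{1/2-\varepsilon}$, unless every problem in NP can be solved in quasi-polynomial time.

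*Proof.* With $\Lambda=1$, Lemma 4.2 gives $\frac\alpha2\mathrm{SC}\le\mathrm{OPT}\le4\alpha\,\mathrm{SC}$. It remains to bound $T$.

(a) We obtain features from a code, much as Feldman (2009) uses union-free families. Let the sets have at most $D$ elements, and put $\ell:=\lceil\log|\mathcal E|\rceil+1$ and $A:=16^D$. A random word of length $\ell$ over $A$ symbols agrees with a given word in at least $\ell/(2D)$ positions with probability at most $2^\ell A^{-\ell/(2D)}=2^{-\ell}$. So a greedy search through the polynomially many words assigns a word to each element such that any two agree in fewer than $\ell/(2D)$ positions.

The features are the $r=A\ell$ pairs (position, symbol). Let $E_e$ consist of the pairs in the word of $e$, and let $\Phi_i$ be the complement of $\bigcup_{e\in K_i}E_e$. The margin is $\ell/2$, so the constant $R=2AD$ is admissible. Hence $T=|\mathcal E|R^{2A\ell+1}$ is polynomial in $|\mathcal E|$.

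(b) The elements are the satisfying assignments, and the sets are the implicants of the function. The features are the $2b$ literals. Let $E_e$ contain the literals that are false at $e$, and let $\Phi_i$ contain the literals of implicant $i$. With $\kappa=1$, $D=2^b$ and $R=\alpha$, we get $\log T=O(b^2)$. The reduction is quasi-polynomial, and $8(\log T)^{1/2-\varepsilon}<b^{1-\varepsilon}$ for large $b$. ∎

In these instances, each linear piece of $\mathrm{CU}_i$ can be read as a state of a server. Its slope is the power consumption, and its intercept is the wake-up energy. Theorem 7.2 therefore applies to the problem of Albers (2019) when the numbers of server types and sleep states are part of the input.

## 8 Rounding the BTI Formulation

For comparison, we show that the order in Theorem 7.1 is the right one for the basic model. We round by random thresholds and treat large fractional values separately, as in Carr et al. (2000). The few periods left short are served by units that are already in use nearby.

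**Theorem 8.1.** In the basic model, the BTI formulation has gap $O(\sqrt{\log T})$.

*Proof.* Absorb the prices into the costs, and put $h:=\lceil\log T\rceil$ and $g:=\lceil\sqrt h\rceil$. The blocks of lengths $2^j$, $0\le j\le h$, that meet the time range form a tree. Let $j(u)$ be the level of block $u$.

In Lemma 3.1(b), round each $\ell$ up to a power of two, and assign $w_\infty$ to level $h$. By (1) and Lemma 3.1(c), this gives functions $W_i=\sum_jw_{ij}\mathrm{bl}_{2^j}$ with $W_i/2\le\bar c_i\le4W_i$. For an optimal solution of the formulation, put
$$v_i(u):=\max_{t\in u}v_i^t,\qquad Z:=\sum_{i,u}w_{i,j(u)}v_i(u).$$
Any distribution of schedules with marginals $v_i$ meets $u$ with probability at least $v_i(u)$. Hence $\mathrm{LP}\ge Z/2$.

We smooth the weights by $\hat w_{ij}:=\sum_{j'}2^{-|j-j'|}w_{ij'}\ge w_{ij}$. These are positive and change by at most a factor of 2 per level. The sum of $v_i(u)$ over a level also changes by at most this factor. So $\hat Z(u):=\sum_i\hat w_{i,j(u)}v_i(u)$ satisfies $\sum_u\hat Z(u)\le(h+1)Z$.

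Put $\rho:=16\ln\big(4(h+1)^212^g\big)=O(g)$. Draw independent uniform $\tau_i\in[0,1]$, and let $A(u):=\{i:\rho v_i(u)\ge\tau_i\}$. These sets shrink towards the leaves, and their expected total weight is at most $\rho Z$.

Call unit $i$ *large* in period $t$ if $v_i^t\ge1/\rho$, and *small* otherwise. Let $r_t$ be $d^t$ minus the number of large units. Only periods with $r_t\ge1$ need attention. There, the small units have total value $m_t\ge r_t$, and we put
$$\eta_t(j):=\frac1{m_t}\sum_{i\text{ small}}v_i^t\,\hat w_{ij}.$$

Divide the levels into consecutive groups of $g$. The *profile* $\beta$ of $t$ is the function that equals, on each group, the maximum of $2(h+1)\eta_t$ over that group, rounded up to an integer power of $2^g$. Then $\beta\le2(h+1)4^g\eta_t$. On adjacent groups, the values of $\beta$ have ratio $2^{-g}$, $1$ or $2^g$. So at most $3^g$ profiles share a given value on a given level.

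Let $\mathcal I_\beta:=\{i:\hat w_{ij}\le\beta(j)\text{ for all }j\}$. By Markov's inequality on each level, the small units in $\mathcal I_\beta$ have total value at least $m_t/2$ in period $t$. In particular, there are at least $r_t$ of them. Let $D_t$ be $r_t$ plus the number of large units in $\mathcal I_\beta$. Let $D_\beta(u)$ be the maximum of $D_t$ over the periods $t\in u$ with profile $\beta$, or 0 if there are none.

Going down from the root, choose sets $A_\beta(u)\subseteq\mathcal I_\beta$, each contained in the set of its parent, with
$$A_\beta(u)\supseteq A(u)\cap\mathcal I_\beta,\qquad|A_\beta(u)|=\max\{|A(u)\cap\mathcal I_\beta|,\,D_\beta(u)\}.$$
This is possible because $A(u)$ and $D_\beta(u)$ both decrease towards the leaves. Switching on $A(t)\cup\bigcup_\beta A_\beta(t)$ in period $t$ meets the demand.

Fix $u$ and $\beta$ with $D_\beta(u)>0$, and let $t$ attain this maximum. The number $X$ of small units in $A(t)\cap\mathcal I_\beta$ is a sum of independent indicators with mean at least $\rho r_t/2$. At most $\max\{r_t-X,0\}$ units lie in $A_\beta(u)\setminus A(u)$. By the Chernoff bound, their expected number is at most $r_te^{-\rho r_t/16}\le e^{-\rho/16}$. Each has weight at most $\beta(j(u))\le2(h+1)4^g\hat Z(u)$ at $u$.

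The possible values of $\beta(j(u))$ form a geometric sequence. Summing over profiles and blocks therefore bounds the expected additional weight by
$$e^{-\rho/16}\cdot2\cdot3^g\cdot2(h+1)4^g\sum_u\hat Z(u)\le Z .$$
Some outcome thus has $\sum_iW_i(S_i)\le(\rho+1)Z$. Lemma 3.1(b) turns it into a feasible schedule of cost at most $8(\rho+1)\,\mathrm{LP}$. ∎

## 9 Exponential Start-up Costs

The lower bounds use many different shapes of start-up cost functions. Thermal units are usually modeled by
$$\mathrm{CU}_i(L)=F_i+V_i\big(1-e^{-\lambda_iL}\big)\qquad(L>0),$$
with $F_i,V_i\ge0$ and $\lambda_i>0$. Up to a small error, this leaves only polylogarithmically many shapes, even if all cooling rates differ.

For the algorithm we allow a richer model. Unit $i$ has an arbitrary capacity $P_i>0$. While online, it produces $p\in[0,P_i]$ at cost $B_i+A_ip+A_i'p^2$, with non-negative coefficients. The total production must equal an arbitrary demand $d^t\ge0$. Units are initially cold, there are no further constraints, and all data are rational.

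**Theorem 9.1.** For every feasible instance of this model and every $\varepsilon\in(0,1)$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $\exp\big((\varepsilon^{-1}\log(2NT))^{O(1)}\big)$ times a polynomial in the input length.

*Proof.* The case $\mathrm{OPT}=0$ is recognized directly. Otherwise, by trying polynomially many powers of two, we may assume that we know $\Gamma$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. Delete the units with $B_i+F_i+V_i>\Gamma$. If $A_iP_i+A_i'P_i^2>2\Gamma$, lower $P_i$ until this quantity lies in $[\Gamma,2\Gamma]$. Neither step changes the optimum. Producing the fraction $\varphi$ of the capacity now costs $B_i+a_i\varphi+a_i'\varphi^2$, where $a_i:=A_iP_i$ and $a_i':=A_i'P_i^2$.

Put $\delta:=\varepsilon\Gamma/(NT)$ and $\lambda_0:=\varepsilon/(NT^2)$. Round $B_i,F_i,V_i,a_i,a_i'$ up to the grid $\{\delta(1+\varepsilon)^j:j\ge0\}$. Round $\lambda_i$ up to the grid $\{\lambda_0(1+\varepsilon)^j:j\ge0\}$, or to $\infty$ if $\lambda_i>1/\varepsilon$. For $1\le L\le T$, the rounded rate $\lambda'$ satisfies
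$$1-e^{-\lambda'L}\le(1+\varepsilon)\big(1-e^{-\lambda L}\big)+\lambda_0T .$$
This follows from concavity in $\lambda$, and for $\lambda'=\infty$ from $e^{1/\varepsilon}\ge1+1/\varepsilon$. No cost decreases, and the optimum grows by $O(\varepsilon\Gamma)$. Call units with the same six rounded parameters a *type*. With $H:=\varepsilon^{-1}\log(NT/\varepsilon)$, there are $O(H^6)$ types. The capacities are not rounded.

Take an optimal solution of the rounded instance, fix a type, and let $x^t$ be the number of its units online in period $t$. By Lemma 3.1(b), their common function $\bar c$ is a non-negative combination of indicators that a window is met, where the term $w_\infty$ belongs to the whole time range. Each window is met by at least $\max_tx^t$ units of the type, with the maximum taken over that window.

Now use the $x^t$ largest units of the type in each period $t$. Then this bound is attained for all windows at once, so the total of $\bar c$ does not increase. Production costs do not increase either. Indeed, the $j$-th largest online unit is replaced by the $j$-th largest unit of the type, which delivers the same output at a fraction $\varphi$ that is no larger.

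Next, round each $x^t$ up to the least number of the form $\lfloor(1+\varepsilon)^j\rfloor$ that is at least $x^t$, capped at the size of the type and leaving 0 unchanged. Geometric counts of this kind are also used by Albers and Quedenfeld (2021). Each window maximum grows by a factor of at most $1+\varepsilon$. Finally, pass to the supersets of Lemma 3.1(b), with zero output in the added periods.

The resulting solution costs at most $(1+O(\varepsilon))\mathrm{OPT}$. In it, the units between two consecutive admissible counts share one schedule. These *bundles* are known in advance, and there are $O(H^7)$ of them.

The best solution that switches each bundle as a whole is found by dynamic programming over the periods. A state records the last online period of each bundle, or that there was none, so there are $(T+1)^{O(H^7)}$ states. A transition chooses the online bundles, charges their start-up costs, and solves a convex quadratic dispatch problem. Evaluating each start-up cost to within $\delta$ suffices. Rescaling $\varepsilon$ completes the proof. ∎

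A similar rounding gives a direct counterpart to Theorem 7.1. Here the formulation has to serve all prices at once.

**Theorem 9.2.** For every $\varepsilon\in(0,1)$, each instance of the basic model with exponential start-up costs has a linear formulation with gap at most $1+\varepsilon$ and size $(N+1)^{O(H^5)}$, where $H:=\varepsilon^{-1}\log(T/\varepsilon)$.

*Proof.* Divide the costs of unit $i$ by $s_i:=B_i+F_i+V_i$. Every non-empty $S$ then costs between 1 and $T$. Round the four parameters as above, now with $\delta=\varepsilon/T$ and $\lambda_0=\varepsilon/T^2$. This gives $O(H^4)$ types. The rounded cost function $\hat c$ of the type of unit $i$ satisfies $c_i\le s_i\hat c\le(1+C\varepsilon)c_i$ for an absolute constant $C$.

Given a feasible schedule, let the *value* of unit $i$ be $\hat c(S_i)$ rounded down to a power of $1+\varepsilon$, or 0 if $S_i=\emptyset$. There are $O(H)$ possible values. The *census* of the schedule lists how many units of each type have each value, so at most $(N+1)^{O(H^5)}$ censuses occur.

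For each census that occurs, the fractional assignments of units to values with these multiplicities form an integral transportation polytope. Let $Q$ be the disjunctive formulation of the convex hull of their union (Balas, 1998), whose size is at most the sum of their sizes plus their number. Let $\gamma_i$ be $s_i/(1+C\varepsilon)$ times the value assigned to $i$. This is a linear formulation.

For any prices, its optimum is attained by an integral assignment whose census is that of a feasible schedule. Permute the sets $S_i$ of this schedule within the types so that they match the assignment. As the capacities are equal, the schedule remains feasible, and $c_i(S_i)\le(1+\varepsilon)(1+C\varepsilon)\gamma_i$ for all $i$. Rescaling $\varepsilon$ completes the proof. ∎

## 10 Conclusion

For concave start-up costs in the basic model, no linear formulation of quasi-polynomial size that is independent of the prices improves the worst-case gap of the BTIs by more than a constant factor. Unless NP has quasi-polynomial algorithms, no efficient method improves the exponent $1/2$. These are worst-case statements, and they leave room for multi-unit inequalities that are effective on practical data. A constant guarantee, however, has to use more than concavity, and the exponential cooling law is enough to obtain one at quasi-polynomial size.

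The constructions of Section 9 are far too large for practical use. It remains open whether polynomial size suffices for exponential start-up costs, and whether the approximation scheme extends to minimal up- and downtimes.
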